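# A Sharp Factor of Two for Fixed-Design Linear Regression with Uniformly Bounded Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online linear regression with square loss when the covariates are known in advance and all labels lie in $[-B,B]$. Bartlett, Koolen, Malek, Takimoto and Warmuth gave a linear strategy, MM, that is minimax optimal for this game under a restrictive condition on the covariates. We prove a lower bound that needs no condition: on every covariate sequence, the minimax regret is at least half the worst-case regret of MM. The bound has no additive term, and it holds even if the learner chooses the order of the covariates adaptively. An example shows that the factor two is optimal in every dimension.

We also address their questions on the hardest covariates and orderings. For $T$ rounds in dimension $d$, and as $n=T/d\to\infty$, the largest regret of MM is $B^2d(\ln(n/4)+o(1))$. Orthogonal covariates attain this asymptotically, but they are never exactly hardest for MM when $d$ does not divide $T>d$. In one dimension, ordering by increasing magnitude maximizes the minimax regret. In any dimension, a learner who chooses the order has minimax regret $B^2d(\ln n-\ln\ln n+o(1))$ on the hardest set of covariates.

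**Keywords:** linear regression, online learning, minimax regret, competitive ratio, self-directed learning

## 1. Introduction

In the fixed-design regression game, a learner who knows the covariates $x_1,\dots,x_T\in\mathbb R^d$ predicts their labels one at a time (Figure 1). Its performance is measured by the regret

$$\mathcal R_T:=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{w\in\mathbb R^d}\sum_{t=1}^T(w^\top x_t-y_t)^2 .$$

> Both players know $X=(x_1,\dots,x_T)$. In round $t=1,\dots,T$:
> - the learner announces $\hat y_t\in\mathbb R$;
> - the adversary answers with $y_t\in[-B,B]$;
> - the learner pays $(\hat y_t-y_t)^2$.
>
> Figure 1: The game on the design $X$

We call $X$ a *design*. We assume throughout that its covariates span $\mathbb R^d$, since otherwise we can work in their span. Regrets scale with $B^2$, so we set $B=1$. The minimax regret is

$$V(X):=\min_{\hat y_1}\max_{|y_1|\le1}\cdots\min_{\hat y_T}\max_{|y_T|\le1}\mathcal R_T .$$

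Write $s_t=\sum_{q\le t}y_qx_q$ and $G_t=\sum_{q\le t}x_qx_q^\top$. Bartlett et al. (2015) introduced the strategy

$$\hat y_t=x_t^\top P_ts_{t-1},\qquad\text{where}\quad P_T=G_T^{-1},\quad P_{t-1}=P_t+P_tx_tx_t^\top P_t. \tag{MM}$$

Let $h_t:=x_t^\top P_tx_t$. By their Lemma 9, the regret of MM on any labels equals $\sum_th_ty_t^2$. Its worst-case regret is therefore

$$H(X):=\sum_{t=1}^Th_t .$$

Their Theorem 2 states that $V(X)=H(X)$ whenever

$$\sum_{q<t}|x_q^\top P_tx_t|\le1\qquad\text{for all }t. \tag{1}$$

The only examples they knew of this condition were approximately orthonormal designs. For other designs $H(X)$ is just an upper bound on $V(X)$. We determine how far that bound can be improved.

**Outline and our contribution** Section 2 contains the main result: for every design,

$$\tfrac12H(X)\le V(X)\le H(X),$$

and neither constant can be improved in any dimension. Thus MM, which has no parameter and does not know $B$, is always within a factor two of the best strategy. The lower bound also applies to *self-directed* learners, who decide in each round, using the labels seen so far, which unused covariate to predict next. We write $V_{\rm sd}(X)$ for their minimax regret.

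Section 3 maximizes $H$ over designs. With $n=T/d$, we show that

$$\max_XH(X)=d\big(\ln(n/4)+o(1)\big).$$

Here and below, $o(1)$ refers to $n\to\infty$ and is uniform in $d$. Bartlett et al. asked whether the hardest covariates are orthogonal, because that would give a bound of order $d\ln(T/d)$. The bound does hold. However, no orthogonal design maximizes $H$ unless $d$ divides $T$.

Section 4 concerns the order of the covariates. For $d=1$ we confirm their suggestion that increasing magnitude is hardest. We do so for $V$ itself, without condition (1). For general $d$ we give a greedy ordering rule and prove that

$$\max_XV_{\rm sd}(X)=d\big(\ln n-\ln\ln n+o(1)\big).$$

In the worst case over designs, the right to choose the order is worth $d\ln\ln n+O(d)$.

### 1.1. Related work

Regret of order $d\ln T$, with a dependence on the scale of the covariates, goes back to Vovk (2001) and Azoury and Warmuth (2001). Takimoto and Warmuth (2000) solved the game with a constant covariate and found the value $\ln T-\ln\ln T+o(1)$. Bartlett et al. (2015) proved $H(X)\le d(1+2\ln(1+T/2))$. Malek and Bartlett (2018) ran the recursion of MM forwards from $P_0$, a matrix that is also central to our proofs. Their optimality results require constraints on the adversary.

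The closest later work is that of Gaillard et al. (2019). They gave a different forecaster with regret at most $d\ln(1+n)+d$, a bound that Qian et al. (2024) recovered with exponential weights. They also proved a lower bound of $d(\ln n-\ln\ln T-3)$ for the worst design. They asked whether the leading term $2d\ln T$ in the bound for MM is due to the strategy or to its analysis. Theorem 6 shows that it is due to the analysis, and it improves their upper bound for every $n$.

These lower bounds concern particular designs. On an arbitrary design, independent random signs give $V(X)\ge d$, and hence $H/V=O(\log T)$. We know of no earlier bound on this ratio by a constant.

Our lower bound uses two known devices. The first is the passage between regret bounds and martingale inequalities (Rakhlin and Sridharan, 2017), which Chen et al. (2026) applied to regression with unknown covariates. The second is the Gaussian integral representation of a mean-field spin system, whose exponent is quartic at the critical temperature (Ellis and Newman, 1978). The new step is the comparison of this integral with the matrices of MM.

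Self-directed learning has mostly been studied for classification; see Goldman and Sloan (1994) and Diakonikolas et al. (2023).

### 1.2. The prediction matrices

Solving the offline least squares problem gives

$$\mathcal R_T=\sum_{t=1}^T(\hat y_t^2-2\hat y_ty_t)+s_T^\top G_T^{-1}s_T. \tag{2}$$

We continue the recursion of MM down to $P_0$ and define

$$A_t:=P_t^{-1},\qquad z_t:=\frac{x_t}{\sqrt{1+h_t}},\qquad r_t:=\sqrt{h_t\,z_t^\top P_0z_t},\qquad L_t:=\sum_{q\le t}\ln(1+h_q).$$

An invertible linear map applied to all covariates leaves $h_t$, $r_t$ and the regret (2) unchanged. We may therefore assume that $A_T=I$, or instead that $A_0=I$.

**Lemma 1** *Every design satisfies the following.*

1. *$A_t=A_{t-1}+z_tz_t^\top$ for $t\ge1$, and $A_t=G_t+\sum_{q>t}h_qz_qz_q^\top$ for $t\ge0$.*
2. *$z_t^\top P_{t-1}z_t=h_t$ and $L_t=\ln(\det A_t/\det A_0)$.*
3. *$x_t^\top P_Tx_t\le h_t\le1$.*
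4. *$\sum_tr_t^2=d$ and $r_t\ge h_t$.*

**Proof** Part 1 is Lemma 11 of Bartlett et al. (2015). Its first identity is the Sherman–Morrison formula, and the second follows by summing back from $A_T=G_T$.

The recursion gives $x_t^\top P_{t-1}x_t=h_t(1+h_t)$. Hence $z_t^\top P_{t-1}z_t=h_t$ and $\det A_t=(1+h_t)\det A_{t-1}$, which proves part 2. Part 3 follows from $P_t\succeq P_T$ and $A_t\succeq x_tx_t^\top$.

For part 4, multiply $A_0=\sum_th_tz_tz_t^\top$ by $P_0$ and take the trace. Finally, $P_0\succeq P_{t-1}$ and part 2 give $r_t^2\ge h_t^2$. ∎

Since $h-h^2/2\le\ln(1+h)\le h$ for $h\geq 0$, we obtain

$$L_T\le H\le L_T+\tfrac12\sum_th_t^2\le L_T+\tfrac d2. \tag{3}$$

We call a design *orthogonal* if each covariate lies on one of $d$ mutually orthogonal lines. The regret (2) is then a sum of $d$ one-dimensional regrets, and either player can play the $d$ games separately. So $V$ is additive over the lines. The same holds for $H$, because the matrices $P_t$ are diagonal in the corresponding basis.

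## 2. Minimax lower bound for arbitrary covariates

When (1) fails, the predictions of MM can leave $[-1,1]$. No distribution on bounded labels then has these predictions as its conditional means. We therefore use a different adversary, which favors the sign sequences that a linear function fits well.

**Theorem 2** *For every design $X$ there is a distribution on labelings in $\{-1,1\}^T$ under which every learner, even a randomized and self-directed one, has expected regret at least $H(X)/2$. In particular,*

$$\tfrac12H(X)\le V_{\rm sd}(X)\le V(X)\le H(X).$$

**Proof** Normalize so that $G_T=I$. Let $\mathbb E_0$ denote expectation over uniform $y\in\{-1,1\}^T$, where $y_t$ is the label attached to $x_t$. Define

$$Z:=\mathbb E_0\,e^{\|s_T\|^2/2},\qquad \mu(y):=\frac{2^{-T}e^{\|s_T\|^2/2}}{Z}.$$

We show that the expected regret under $\mu$ is at least $2\ln Z$, and then that $4\ln Z\ge H$.

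*Step 1: from regret to $Z$.* By conditioning on its internal randomness, we may assume that the learner is deterministic. Let $i_t$ be the index that it selects in round $t$, and put

$$\Lambda:=\exp\sum_t\big(\hat y_ty_{i_t}-\hat y_t^2/2\big).$$

Under the uniform law, $y_{i_t}$ is a fair sign given the past. Since $\cosh u\le e^{u^2/2}$, we have $\mathbb E_0\Lambda\le1$. By (2), $e^{-\mathcal R_T/2}=\Lambda e^{-\|s_T\|^2/2}$. Therefore

$$\mathbb E_\mu e^{-\mathcal R_T/2}=\frac{\mathbb E_0\Lambda}{Z}\le\frac1Z,$$

and Jensen's inequality gives $\mathbb E_\mu\mathcal R_T\ge2\ln Z$.

*Step 2: a variational bound on $Z$.* Write $e^{\|s\|^2/2}=(2\pi)^{-d/2}\int e^{w^\top s-\|w\|^2/2}\,dw$ and average over the signs. Since $\|w\|^2=\sum_t(w^\top x_t)^2$,

$$Z=(2\pi)^{-d/2}\int\exp\sum_t\Big(\ln\cosh(w^\top x_t)-\tfrac12(w^\top x_t)^2\Big)\,dw .$$

We have $(\ln\cosh u)''=1-\tanh^2u\ge1-u^2$, so $\ln\cosh u\ge u^2/2-u^4/12$ for all real $u$. Thus

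$$Z\ge(2\pi)^{-d/2}\int e^{-F(w)}\,dw,\qquad F(w):=\tfrac1{12}\sum_t(w^\top x_t)^4 .$$

Let $p$ be the density of $\mathcal N(0,C)$ for some $C\succ0$. By Jensen's inequality,

$$\ln\int e^{-F}\ \ge\ \mathbb E_p[-F-\ln p]\ =\ -\tfrac14\sum_t(x_t^\top Cx_t)^2+\tfrac12\ln\det(2\pi eC).$$

Hence, for every $C\succ0$,

$$4\ln Z\ge2d+2\ln\det C-\sum_t(x_t^\top Cx_t)^2. \tag{4}$$

*Step 3: the choice of covariance.* Take $C=(P_0/2)^{1/2}$. By Lemma 1(2), $2\ln\det C=L_T-d\ln2$. By Cauchy–Schwarz and Lemma 1(3),

$$(x_t^\top Cx_t)^2\le\|x_t\|^2\,x_t^\top C^2x_t\le\tfrac12h_t\,x_t^\top P_0x_t=\tfrac12(1+h_t)r_t^2 .$$

Substituting these and $d=\sum_tr_t^2$ into (4) gives

$$4\ln Z\ge\sum_t\Big[\ln(1+h_t)+r_t^2\Big(\tfrac32-\ln2-\tfrac{h_t}2\Big)\Big].$$

The coefficient of $r_t^2$ is positive because $h_t\le1$. We may therefore replace $r_t^2$ by its lower bound $h_t^2$. It remains to check that

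$$g(h):=\ln(1+h)+h^2\Big(\tfrac32-\ln2-\tfrac h2\Big)-h\ge0\qquad\text{on }[0,1].$$

We have $g(0)=g(1)=0$ and

$$g'(h)=h\Big(3-2\ln2-\tfrac32h-\tfrac1{1+h}\Big).$$

The factor in parentheses is positive at $0$ and strictly decreasing. So $g$ first increases and then decreases, and it is nonnegative on $[0,1]$. Thus $4\ln Z\ge\sum_th_t=H$. ∎

The inequality $V\le H$ is tight under (1). The next example shows that the inequality $V\ge H/2$ is asymptotically tight too, and that one outlier per dimension suffices.

**Theorem 3** *For an integer $m\ge1$, let $X_m$ be the one-dimensional design consisting of $m^2$ ones followed by $\sqrt m$, so that $T=m^2+1$. Then*

$$H(X_m)\ge\ln T-\ln(1+\ln T),\qquad V(X_m)\le\tfrac12\ln T+3 .$$

*Consequently, for every $d$, the supremum of $H(X)/V(X)$ over designs in $\mathbb R^d$ of all lengths equals $2$.*

**Proof** Since $A_t\ge G_t$, we have $h_t\le1/t$ for $t\le m^2$. Also $h_T=1/(m+1)$. Therefore

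$$A_0=\sum_t\frac{h_tx_t^2}{1+h_t}\le\sum_{t=1}^{m^2}\frac1{t+1}+\frac m{m+2}\le\ln T+1 .$$

As $A_T=m^2+m\ge T$, the first claim follows from (3) and Lemma 1(2).

For the second claim, put $\lambda=m/2$. In rounds $t\le m^2$, use the Vovk–Azoury–Warmuth prediction $\hat y_t=s_{t-1}/(t+\lambda)$. In the last round, predict $0$. For $t\le m^2$,

$$\hat y_t^2-2\hat y_ty_t+\frac{s_t^2}{t+\lambda}=\frac{(t+\lambda+1)s_{t-1}^2}{(t+\lambda)^2}+\frac{y_t^2}{t+\lambda}\le\frac{s_{t-1}^2}{t-1+\lambda}+\frac1{t+\lambda}.$$

By Cauchy–Schwarz,

$$\frac{s_T^2}{G_T}=\frac{(s_{T-1}+\sqrt m\,y_T)^2}{(m^2+\lambda)+\lambda}\le\frac{s_{T-1}^2}{m^2+\lambda}+2 .$$

Adding these inequalities and using (2), we get

$$\mathcal R_T\le2+\sum_{t=1}^{m^2}\frac1{t+\lambda}\le2+\ln(1+2m)\le2+\tfrac12\ln(5T)\le\tfrac12\ln T+3 .$$

In dimension $d$, place one copy of $X_m$ on each axis and let $m\to\infty$. ∎

We add three remarks on the scope of these results.

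*Clipping does not remove the factor.* On $X_m$ with alternating labels $\pm1$, we have $|s_t|\le1$ for $t<T$. All predictions of MM then lie in $[-1,1]$. So MM clipped to this interval still has regret $H(X_m)$.

*Worst-case optimality does not imply a bounded ratio.* The tuned forecaster of Gaillard et al. (2019) predicts $x_t^\top(G_t+\frac dTG_T)^{-1}s_{t-1}$. Take $k$ ones followed by $\sqrt k$, with $k$ even and $T=k+1$. Here $h_T=1/2$, so $A_0\ge k/3$, while $A_T=2k$. By (3), $V\le H\le\ln6+\frac12$.

On the labels $1,-1,1,\dots$, that forecaster predicts $0$ in odd rounds and at least $1/(t+2)$ in even rounds $t$. By (2), its regret is at least $\sum_{j=1}^{k/2}\frac1{j+1}\ge\ln(T/4)$. Its ratio to the minimax regret is thus unbounded.

*The label bound must be uniform.* Take $T$ ones, and require $|y_1|\le1$ and $y_t=0$ for $t>1$. Predicting zero has regret at most $1/T$. The worst-case regret of MM is $h_1=1/A_1\ge1/(1+\ln T)$. So no constant factor holds for arbitrary boxes $|y_t|\le B_t$.

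## 3. Regret on the hardest covariates

We now maximize $H$ over all designs of length $T$ in $\mathbb R^d$. The maximum exists, because we can restrict to the compact set on which $G_T=I$. We first find its asymptotic value and then examine the maximizers.

### 3.1. The asymptotic value

The identity $\sum_tr_t^2=d$ acts as a budget. The next lemma shows that $\det A_t$ can grow only by spending it.

**Lemma 4** *For every $t$, we have $\sum_{q\le t}r_q\ge2d\big(e^{L_t/(2d)}-1\big)$.*

**Proof** Normalize so that $A_0=I$, which gives $r_t=\sqrt{h_t}\,\|z_t\|$. The function $A\mapsto\operatorname{tr}A^{1/2}$ is concave on positive definite matrices, with gradient $\frac12A^{-1/2}$. By Lemma 1 and Cauchy–Schwarz,

$$\operatorname{tr}A_t^{1/2}-\operatorname{tr}A_{t-1}^{1/2}\le\tfrac12z_t^\top A_{t-1}^{-1/2}z_t\le\tfrac12\|z_t\|\sqrt{z_t^\top P_{t-1}z_t}=\tfrac12r_t .$$

Sum these inequalities. By the arithmetic–geometric mean inequality, $\operatorname{tr}A_t^{1/2}\ge d(\det A_t)^{1/(2d)}=de^{L_t/(2d)}$. ∎

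To identify constant terms we must also reduce the slack $d/2$ in (3).

**Lemma 5** *Let $\omega_1,\dots,\omega_T>0$, $W=\sum_t\omega_t^2$ and $\rho=\sum_t\omega_tr_t/\sqrt{dW}$. Then $0\le\rho\le1$ and*

$$H\le L_T+d(1-\rho)+\sqrt{d/W}\,\sum_t\omega_th_t .$$

**Proof** Since $\sum_tr_t^2=d$, the number $\rho$ is the cosine of the angle between the nonnegative vectors $r$ and $\omega$. The projection of $r$ onto $\omega$ is $\bar r=\rho\sqrt{d/W}\,\omega$, and

$$\sum_t(r_t-\bar r_t)^2=d(1-\rho^2)\le2d(1-\rho).$$

Because $r_t\ge h_t\ge0$,

$$(r_t-\bar r_t)^2\ge2h_t(r_t-\bar r_t)-h_t^2\ge h_t^2-2h_t\bar r_t .$$

Thus $\frac12\sum_th_t^2\le d(1-\rho)+\sum_th_t\bar r_t$. Now apply (3) and $\rho\le1$. ∎

**Theorem 6** *Let $n=T/d\ge1$. Every design satisfies*

$$H(X)\le d\,\min\Big\{2\ln\Big(1+\frac{\sqrt n}2\Big)+\frac12,\ \ \ln\frac n4+\frac{6+\ln n}{\sqrt n}\Big\},$$

*and some orthogonal design has $H(X)\ge d\ln(\lfloor n\rfloor/4)$.*

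**Proof** Take $\omega_t=1$, so that $\sum_tr_t=\rho d\sqrt n$. Lemma 4 gives $L_T\le2d\ln(1+\rho\sqrt n/2)$. Together with (3), this proves the first upper bound, and in particular $H\le d(\ln n+2)$.

Using $\ln u\le u-1$, we also have

$$\frac{L_T}d\le\ln\frac n4+2\ln\Big(\rho+\frac2{\sqrt n}\Big)\le\ln\frac n4-2(1-\rho)+\frac4{\sqrt n}.$$

Lemma 5 now gives $H\le d\ln(n/4)+(4d+H)/\sqrt n$. Inserting $H\le d(\ln n+2)$ on the right proves the second upper bound.

For the lower bound, let $k=\lfloor n\rfloor$ and consider the scalar design $x_t=\sqrt{2t-1}$, $t\le k$. Here $G_t=t^2$ and $h_t\le x_t^2/t^2$. So $A_0\le\sum_th_tx_t^2\le4k$, and (3) gives $H\ge\ln(k^2/(4k))$. Put one copy on each axis and pad with zero covariates. ∎

The first upper bound is at most $d\ln(1+n)+d(\ln\frac54+\frac12)$, which is less than $d\ln(1+n)+d$. So the guarantee for MM is better than that of Gaillard et al. (2019) at every horizon.

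### 3.2. Orthogonal covariates

By Theorem 6, orthogonal designs are hardest for MM up to $o(d)$. The exact statement is false.

**Theorem 7** *If $T>d$ and $d$ does not divide $T$, then no orthogonal design maximizes $H$. For $d=2$ and $T=3$, no orthogonal design maximizes $V$ either.*

**Proof** A maximizer of $H$ has no zero covariate. Otherwise we could delete that covariate and split the first nonzero covariate $x$ into two copies of $x/\sqrt2$. This preserves $G_T$ and all later contributions, and it raises the contribution of $x$ from $h$ to $h+h^2/4$.

Next we show that one-dimensional maximizers of different lengths have different values of $h_1$. Put $D_t=\prod_{q<t}(1+h_q)$. A positive vector $(h_1,\dots,h_k)$ arises from a scalar design if and only if

$$K(h):=\sum_{t=1}^kh_t^2D_t=1. \tag{5}$$

Necessity is Lemma 1(4), because $r_t^2=h_t^2A_{t-1}/A_0=h_t^2D_t$. For sufficiency, take $x_t^2=h_tD_{t+1}$. Then $G_k=\sum_th_tD_t+K(h)=D_{k+1}$, and backward induction gives $A_t=D_{t+1}$ and $x_t^2P_t=h_t$.

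Let $c_t=1-\sum_{q<t}h_q^2D_q$. On the surface (5),

$$\frac{\partial K}{\partial h_t}=2h_tD_t+\frac{c_t-h_t^2D_t}{1+h_t}>0. \tag{6}$$

At a maximizer of $\sum_th_t$, the Lagrange condition makes all these derivatives equal. Their common value, read off at $t=1$, is $1+h_1$.

For fixed $h_1,\dots,h_{t-1}$, the expression in (6) has derivative $D_t+(D_t-c_t)/(1+h_t)^2$ with respect to $h_t$. This is positive since $D_t\ge1\ge c_t$. Hence $h_1$ determines $h_2,h_3,\dots$ in turn. If two maximizers of different lengths had the same $h_1$, one vector would be a proper prefix of the other, and they could not both satisfy (5).

Now suppose that an orthogonal design maximizes $H$. Each line then carries a one-dimensional maximizer. Since $d\nmid T$, two lines carry different numbers of covariates. Their first covariates $u$ and $v$ have contributions $h\ne h'$.

Move $u$ and $v$ to rounds 1 and 2, which does not change $H$. Then $u^\top P_2u=h$, $v^\top P_2v=h'$ and $u^\top P_2v=0$. Replace them by $(u+v)/\sqrt2$ and $(u-v)/\sqrt2$. This preserves $G_T$, and hence $P_t$ for all $t\ge2$. The new contributions are

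$$h_2=\frac{h+h'}2,\qquad h_1=\frac{h+h'}2+\frac{(h-h')^2}4 .$$

So $H$ strictly increases, a contradiction.

Finally, let $d=2$ and $T=3$. For $k=2$, equation (5) reads $h_1=1-h_2^2$, so $h_1+h_2\le5/4$. Every orthogonal design therefore has $V\le H\le1+5/4$.

Take instead three vectors at mutual angles of $120^\circ$, scaled so that $G_3=I$. They have squared norms $2/3$ and inner products $-1/3$. The recursion gives

$$h_3=\tfrac23,\qquad h_2=\tfrac79,\qquad x_1^\top P_2x_2=-\tfrac29,\qquad h_1=\tfrac{67}{81}.$$

The sums in (1) are $0$, $2/9$ and $2/3$, so the condition holds. Hence $V=H=184/81>9/4$. ∎

## 4. Minimax analysis of the order of the covariates

Since $V_{\rm sd}$ does not depend on the order, Theorem 2 shows that reordering changes $H$ and $V$ by a factor of at most two. For $H$ this is sharp: moving the outlier of $X_m$ to the front gives

$$H\le1+\sum_{t=1}^{m^2}\frac1{m+t}\le1+\ln(1+m)=\tfrac12\ln T+O(1).$$

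We now find the extreme orders in one dimension. We then give an order that is asymptotically optimal for the worst case in any dimension.

### 4.1. Ordering in one dimension

We have no formula for $V$ when (1) fails, so we compare orders by rearranging the adversary's distribution.

**Theorem 8** *Let $d=1$. Among all orderings of a given collection of covariates, $V$ is largest when $|x_t|$ is nondecreasing and smallest when $|x_t|$ is nonincreasing. The smallest value equals $V_{\rm sd}$.*

**Proof** For an even convex function $f:\mathbb R\to\mathbb R$, define

$$\Phi_xf(s):=\min_{\hat y}\max_{|y|\le1}\big\{\hat y^2-2\hat yy+f(s+xy)\big\}.$$

By (2), $V(X)=\Phi_{x_1}\cdots\Phi_{x_T}f_T(0)$, where $f_T(s)=s^2/G_T$. By convexity, the inner maximum is attained at $y=\pm1$. The minimax theorem then gives

$$\Phi_xf(s)=\max_U\big\{\mathbb Ef(s+xU)-(\mathbb EU)^2\big\},$$

where the maximum is over laws of a sign $U\in\{-1,1\}$. It follows that $\Phi_xf$ is even and convex, that $\Phi_x=\Phi_{|x|}$, and that $\Phi_x$ is monotone in $f$. By adjacent transpositions, the first claim reduces to

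$$\Phi_a\Phi_bf(s)\ge\Phi_b\Phi_af(s)\qquad\text{for }0\le a\le b\text{ and all }s. \tag{7}$$

By symmetry we may take $s\ge0$. For a pair of signs $(U,U')$, write $\alpha=\mathbb EU$, $\beta=\mathbb EU'$ and $\kappa=\mathbb E[UU']-\alpha\beta$. Every function of a sign is affine, so

$$\mathbb E\big[(\mathbb E[U'\mid U])^2\big]=\beta^2+\frac{\kappa^2}{1-\alpha^2},$$

with the convention $0/0=0$. Maximizing over joint laws, we therefore have

$$\Phi_a\Phi_bf(s)=\max\Big\{\mathbb Ef(s+aU+bU')-\alpha^2-\beta^2-\frac{\kappa^2}{1-\alpha^2}\Big\},$$

$$\Phi_b\Phi_af(s)=\max\Big\{\mathbb Ef(s+aU+bU')-\alpha^2-\beta^2-\frac{\kappa^2}{1-\beta^2}\Big\}.$$

Take a law $p_{uv}=\Pr(U=u,U'=v)$ that attains the second maximum. Let $\xi=p_{++}-p_{--}$ and $\eta=p_{-+}-p_{+-}$, so that $\alpha=\xi-\eta$ and $\beta=\xi+\eta$. If $\xi<0$, exchange $p_{++}$ with $p_{--}$. If $\eta<0$, exchange $p_{-+}$ with $p_{+-}$.

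These exchanges preserve $\mathbb E[UU']$ and $\alpha\beta=\xi^2-\eta^2$, and hence $\kappa$. They also preserve the unordered pair $\{\alpha^2,\beta^2\}$. They do not decrease $\mathbb Ef(s+aU+bU')$, because $f(s+c)\ge f(s-c)$ for $c=b\pm a\ge0$.

After the exchanges $\xi,\eta\ge0$, so $\alpha^2$ is the smaller member of the pair. It is thus at most the original $\beta^2$. The first objective at the new law is therefore at least the second objective at the original law. This proves (7).

For the last claim, use induction on the number of remaining covariates. Suppose that nonincreasing order is optimal for a self-directed learner from every state $s$ after its next choice. Then each choice leads to the value of some fixed order. By (7), the least of these values is that of the nonincreasing order, for every $s$. ∎

### 4.2. Ordering in the vector case

The matrix $P_t$ depends only on $G_T$ and on the covariates after round $t$. We can therefore build an order backwards. For $t=T,\dots,1$, let $x_t$ be a covariate not yet placed that minimizes $x^\top P_tx$. We call the result the *greedy order*. For $d=1$ it is the nonincreasing order.

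**Theorem 9** *Let $n=T/d>1$ and $k=\lfloor n\rfloor$. Every design $X$ in greedy order satisfies*

$$V_{\rm sd}(X)\le H(X)\le d\Big(\ln n-\ln\ln n+\frac7{\sqrt{\ln n}}\Big).$$

*Some orthogonal design has $V_{\rm sd}(X)\ge d\big(\ln k-\ln\ln(k+1)\big)$.*

**Proof** The greedy choice is at most the average over the $t$ remaining covariates. Since $G_t\preceq A_t$,

$$h_t\le\frac{\operatorname{tr}(P_tG_t)}t\le\frac dt .$$

Hence $L_T-L_t\le d\ln(T/t)$ for $t\geq 1$. With $\gamma=e^{L_T/d}$, Lemma 4 gives

$$\sum_{q\le t}r_q\ge2d\Big(\sqrt{\gamma t/T}-1\Big)\qquad\text{for }1\le t\le T. \tag{8}$$

We combine these inequalities using the nonincreasing weights $\omega_t=\max\{t,d\}^{-1/2}$. They satisfy

$$W=1+\sum_{t=d+1}^T\frac1t\ge1+\ln\frac{T+1}{d+1}\ge\ln n .$$

Set $\omega_{T+1}=0$, multiply (8) by $\omega_t-\omega_{t+1}\ge0$, and sum by parts. Since $2(\sqrt t-\sqrt{t-1})\ge t^{-1/2}\ge\omega_t$,

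$$\sum_t\omega_tr_t\ge2d\sqrt{\frac\gamma T}\sum_t\omega_t\big(\sqrt t-\sqrt{t-1}\big)-2d\omega_1\ge dW\sqrt{\frac\gamma T}-2\sqrt d .$$

Dividing by $\sqrt{dW}$ gives $\sqrt{\gamma W/n}\le\rho+2/\sqrt W$, with $\rho$ as in Lemma 5. Taking logarithms and using $\ln u\le u-1$,

$$\frac{L_T}d\le\ln\frac nW-2(1-\rho)+\frac4{\sqrt W}.$$

Also $h_t\le\min\{1,d/t\}=d\omega_t^2$, so

$$\sum_t\omega_th_t\le d\sum_t\omega_t^3\le d\Big(d^{-1/2}+\int_d^\infty u^{-3/2}\,du\Big)=3\sqrt d .$$

Lemma 5 now yields $H\le d\big(\ln(n/W)+7/\sqrt W\big)$. The upper bound follows from $W\ge\ln n$.

The lower bound uses the game of Takimoto and Warmuth (2000). The scalar design of $k$ ones has $P_t=h_t\le1/t$. It therefore satisfies (1), and $A_0\le\sum_{t\le k}\frac1{t+1}\le\ln(k+1)$. By (3), it has $V=H\ge\ln k-\ln\ln(k+1)$.

Put one copy on each axis, and pad with zero covariates labeled $0$. The nonzero covariates on an axis are identical, so a self-directed learner can only interleave the $d$ games. The adversary plays optimally in each of them. ∎

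Thus $\max_XV_{\rm sd}(X)=d(\ln n-\ln\ln n+o(1))$, and MM in greedy order attains this value without adapting the order to the labels. When the order is imposed, Theorem 6 and Lemma 10 in the appendix give $\max_XV(X)=d\ln n+O(d)$. The two worst-case values differ by $d\ln\ln n+O(d)$.

## 5. Conclusion and open problems

For uniformly bounded labels, we have found the price of using MM when the covariate condition fails. No strategy improves its worst-case regret by more than a factor of two on any design, and one late outlier per dimension brings the ratio arbitrarily close to two. We have also determined the largest regret of MM up to $o(d)$, the extreme orders in one dimension, and the worst-case value of the self-directed game up to $o(d)$.

Theorem 7 leaves the case $d\mid T$ open. Does an orthogonal design then maximize $H$ exactly?

For $d\ge2$, we proved that the greedy order is asymptotically optimal only for the worst case over designs. Can the easiest and hardest orders of a given design be found efficiently?

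Finally, MM has no bounded ratio on arbitrary boxes $|y_t|\le B_t$. Is there a strategy, perhaps a nonlinear one, that is within a constant factor of minimax on all boxes at once?

## Appendix A. A hard increasing order

The comparison at the end of Section 4 needs a design whose minimax regret has no $-\ln\ln n$ term. We obtain one by applying the van Trees argument of Gaillard et al. (2019) to growing covariates.

We use the inequality in the following form (Gill and Levit, 1995). Let $\theta$ have a smooth density on $[-1,1]$ that vanishes at both endpoints and has Fisher information $J$. Let the observation take finitely many values, with positive probabilities that are smooth in $\theta$, and let $I(\theta)$ be its Fisher information. Then every estimator satisfies

$$\mathbb E(\hat\theta-\theta)^2\ge\frac1{J+\mathbb EI(\theta)} .$$

**Lemma 10** *The scalar design $x_t=\sqrt{t/(2k)}$, $t\le k$, has $V\ge\ln k-5$. Hence, for $n=T/d\ge1$, some orthogonal design has $V\ge d(\ln\lfloor n\rfloor-5)$.*

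**Proof** Draw $\theta$ from the density $\cos^2(\pi\theta/2)$ on $[-1,1]$, for which $J=\pi^2$. Given $\theta$, let the $y_t$ be independent signs with means $\theta x_t$. Comparing with $w=\theta$ shows that the expected regret is at least $\sum_t\mathbb E(\hat y_t-\theta x_t)^2$.

The first $t-1$ labels have Fisher information

$$\sum_{q<t}\frac{x_q^2}{1-\theta^2x_q^2}\le\frac{G_{t-1}}{1-x_t^2}.$$

Applying the inequality to the estimator $\hat y_t/x_t$ gives

$$\mathbb E(\hat y_t-\theta x_t)^2\ge\frac{x_t^2-x_t^4}{\pi^2+G_{t-1}} .$$

Here $G_t=t(t+1)/(4k)$, so

$$\sum_t\frac{x_t^2}{\pi^2+G_{t-1}}\ge\ln\Big(1+\frac{G_k}{\pi^2}\Big)\ge\ln\frac k{4\pi^2},\qquad\sum_t\frac{x_t^4}{\pi^2+G_{t-1}}\le\sum_t\frac{x_t^4}{G_t}\le1 .$$

The first claim follows since $1+\ln(4\pi^2)<5$. For the second, take $k=\lfloor n\rfloor$, put one copy on each axis, and pad with zero covariates. ∎
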